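\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tl}{\underline{t}}
\newcommand{\xl}{\underline{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Gal}{Gal}

\begin{document}
\title{The $p$-regularized subproblem: finding the local nonglobal minimizer reduces exactly to eigenvalue problems if and only if $p$ is rational}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $p=3$, the local nonglobal minimizer of the $p$-regularized subproblem is known to come from the second largest real eigenvalue of a matrix pencil. We determine how far this extends in dimension $n\ge2$. If $2/(p-2)=a/b$ in lowest terms, it holds for an explicit matrix of order $2bn+a$. No finite combination of smaller eigenvalue problems, arithmetic operations, exponentials and logarithms gives the minimizer exactly on an open set of instances. If $p$ is irrational, finitely many eigenvalue problems of any order do not suffice, even together with arbitrary $C^\infty$ functions of $2n-2$ variables. The number $2n-2$ is best possible.
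\end{abstract}

\section{Introduction}\label{sec1}
The $p$-regularized subproblem reads
\[
(p\text{-RS})\qquad \min_{x\in\R^n}\ g(x)=\frac12x^TQx+c^Tx+\frac{\sigma}{p}\|x\|^p,
\]
where $Q$ is symmetric, $\sigma>0$, $p>2$ and the norm is Euclidean. It defines the step in regularization methods \cite{GRT10}, as the trust-region subproblem (TRS) does in trust-region methods. The case $p=3$ is the Nesterov-Polyak subproblem \cite{N06}.

In 1994, Mart\'{\i}nez \cite{M94} showed that the local nonglobal minimizer of (TRS) is unique when it exists. In 2017, Hsia et al.\ \cite{H17} obtained the same for ($p$-RS). Wang, Song and Xia \cite{WSX} then proved, for every real $p>2$, that this minimizer attains the second smallest critical value of $g$.

In some cases, both local minimizers are available from a single eigenvalue problem. For (TRS), the idea goes back to Gander et al.\ \cite{GGM89}. Adachi et al.\ \cite{A17} obtained the global minimizer from a pencil of order $2n$. Salahi et al.\ \cite{S17} located the local nonglobal minimizer at its second largest real eigenvalue, and Rontsis et al.\ \cite{RGN22} showed that the two rightmost eigenpairs suffice. For $p=3$, Lieder \cite{L20} gave a pencil of order $2n+2$. As a corollary of their ordering theorem, Wang, Song and Xia \cite[Corollary 4.2]{WSX} identified its second largest real eigenvalue with the norm of the local nonglobal minimizer. For general $p$, the methods we know of are iterative \cite{GRT10,ZP22}.

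Since the ordering theorem holds for all $p>2$, one may ask whether the corollary does. We answer this question for $n\ge2$. The lower bounds below concern exact computation, in finitely many steps, on any nonempty open set of instances.
\begin{enumerate}
\item Let $2/(p-2)=a/b$ in lowest terms. The corollary holds for an explicit matrix of order $2bn+a$ (Theorem \ref{thm:up}). This order is the least possible, even if one may solve many eigenvalue problems in succession and use exponentials and logarithms (Theorem \ref{thm:low}). In particular, Lieder's pencil has minimal order.
\item Let $p$ be irrational. Then no reduction to eigenvalue problems exists, even if arbitrary $C^\infty$ functions of up to $2n-2$ variables may be evaluated along the way. Functions of $2n-1$ variables do suffice (Theorem \ref{thm:irr}).
\end{enumerate}
The second statement means that, once $Q$ has been diagonalized and the data have been scaled, none of the remaining $2n-1$ parameters can be removed. Both lower bounds apply to the global minimizer as well.

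Galois theory was used to exclude exact algorithms in optimization by Bajaj \cite{B88}. Our proof of the first lower bound computes a Galois group and then follows the classical reasoning presented in \cite{K14}. The model in the second lower bound comes from work on Hilbert's thirteenth problem. Ostrowski \cite{O20} proved that $\sum_{j\ge1}x^j/j^s$ is not a superposition of algebraic functions and analytic functions of one variable, because it satisfies no algebraic partial differential equation. That argument is not available here, as the minimizers of ($p$-RS) do satisfy such equations. We use these equations instead and compare residues of a differential form, in the spirit of Rosenlicht \cite{R69}.

Section \ref{sec2} recalls the optimality conditions and fixes the model of computation. Sections \ref{sec3} and \ref{sec4} treat rational and irrational $p$, respectively. Section \ref{sec5} discusses what is left open.

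\section{Preliminaries}\label{sec2}
Throughout, $n\ge2$, and smooth means $C^\infty$.

\subsection{Characterizations for local minimizers of ($p$-RS)}
Rescaling $x$, we take $\sigma=1$. Let $\alpha_1\le\cdots\le\alpha_n$ be the eigenvalues of $Q$, and write $c_i$ and $x_i$ for coordinates in a corresponding orthonormal eigenbasis. Put
\[
q=\frac{2}{p-2},\qquad R(z)=\sum_{i=1}^n\frac{c_i^2}{(z+\alpha_i)^2},\qquad h(t)=R(t)-t^q.
\]
The \emph{multiplier} of $x$ is $t=\|x\|^{p-2}$, so that $\|x\|^2=t^q$. The point $x$ is critical if and only if $(Q+tI)x=-c$. If moreover $Q+tI$ is nonsingular, then $h(t)=0$.

\begin{lem}[\cite{H17}, Theorem 2.2]\label{lem:g}
A critical point is a global minimizer if and only if its multiplier is at least $-\alpha_1$. All global minimizers have the same multiplier $t^*$.
\end{lem}

\begin{lem}[\cite{H17}, Lemma 3.1 and Theorem 3.2]\label{lem:l}
A critical point $\xl$ with multiplier $\tl$ is a local nonglobal minimizer if and only if
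\[
\max\{0,-\alpha_2\}<\tl<-\alpha_1,\qquad h(\tl)=0,\qquad h'(\tl)>0.
\]
In this case $\xl_1\ne0$, and hence $c_1\neq0$.
\end{lem}

Let $\Theta\subset\R^{2n}$ be the set of instances $\theta=(\alpha,c)$ with $\alpha_1<\cdots<\alpha_n$ and with all $\alpha_i$ and $c_i$ nonzero. A \emph{critical branch} is a smooth function $t>0$ on a nonempty open set $\Omega\subset\Theta$ such that $t+\alpha_i\ne0$ for all $i$ and $h(t)=0$. Differentiating this equation in $c_1$ shows that $h'(t)\ne0$. Since $x=-(Q+tI)^{-1}c$ is a critical point, the critical value $g(x)$, viewed as a function of $\theta$, satisfies
\begin{equation}\label{env}
\frac{\partial}{\partial c_i}\,g(x)=x_i=-\frac{c_i}{t+\alpha_i}.
\end{equation}

By the two lemmas and the implicit function theorem, $t^*$ is a critical branch on $\Theta$, and $\tl$ is one on the open subset of $\Theta$ where it exists. This subset is nonempty. To see this, take $\alpha_1=-1<0<\alpha_2<\cdots<\alpha_n$, choose $t\in(q/(q+2),1)$, and perturb $c=(t^{q/2}(1-t),0,\dots,0)^T$ slightly.

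\subsection{A model of exact computation}
A \emph{program} on $\Omega$ is a finite list of smooth functions $\Omega\to\C$, called its results. Each result $y$ arises by a step of one of the following types.
\begin{itemize}
\item[(A)] $y$ is a constant, a coordinate of $\theta$, or the sum, difference, product or quotient of two earlier results. Denominators vanish nowhere.
\item[(E$_d$)] $\det(yI-Y)=0$ for a $d\times d$ matrix $Y$ whose entries are earlier results.
\item[(L)] $y=\exp u$ or $\exp y=u$ for an earlier result $u$.
\item[(F$_k$)] $dy=f_1\,du_1+\cdots+f_k\,du_k$ for earlier results $u_1,\dots,u_k$ and arbitrary smooth functions $f_1,\dots,f_k$ on $\Omega$.
\end{itemize}
Steps (A) and (L) provide radicals and real powers. Step (F$_k$) covers $y=f(u_1,\dots,u_k)$ for every smooth function $f$ of $k$ real variables and every holomorphic function of $k$ complex variables. In particular, (L) is a special case of (F$_1$).

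A program \emph{computes} a critical branch $t$ if $t$ or $g(x)$ is one of its results. A program that returns $x$ also yields $t=-\alpha_1-c_1/x_1$.

\begin{rem}
Since $\Omega$ may be shrunk, the model covers the other usual operations. On a smaller open set, a sign test has a constant outcome, the eigenvalues of a smooth matrix are smooth, and eigenvectors follow by Gaussian elimination. The finite eigenvalues of a regular pencil of order $d$ become those of a companion matrix of order at most $d$. Real and imaginary parts are obtained by running the complex conjugate program as well. Finally, a program on an open set of general data $(Q,c)$ restricts to one in our sense when the eigenvectors of $Q$ are held fixed.
\end{rem}

We shall replace the results by their Taylor series at a point of $\Omega$. This preserves sums, products and derivatives, and places all results in the fraction field of a ring of formal power series. No convergence is needed. The following fact from differential algebra is standard \cite{K73}.

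\begin{lem}\label{lem:const}
Let $L\subset L'$ be fields and let $D$ be a derivation of $L'$ with $DL\subset L$. If $z_1,\dots,z_m\in\ker D$ are linearly dependent over $L$, then they are linearly dependent over $L\cap\ker D$.
\end{lem}
\begin{proof}
Take a relation with the fewest terms and make one coefficient equal to $1$. Applying $D$ gives a shorter relation, which must be trivial. So $D$ annihilates all the coefficients.
\end{proof}

\section{On ($p$-RS) with rational $p$}\label{sec3}
In this section, $q=a/b$ with coprime positive integers $a,b$, and
\[
N=2bn+a\ge5.
\]
For $p=3,4,5,6$ this gives $N=2n+2$, $2n+1$, $6n+2$, $4n+1$, respectively.

Write a vector of $\R^N$ as $(s_1,\dots,s_a,u_1,v_1,\dots,u_b,v_b)$ with $s_j\in\R$ and $u_j,v_j\in\R^n$. Let $M$ be the $N\times N$ matrix that maps it to the vector with components
\begin{align*}
\hat s_j&=s_{j+1}\quad(j<a), & \hat s_a&=-c^Tv_b,\\
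\hat u_1&=-Qu_1-s_1c, & \hat u_j&=-Qu_j+(c^Tv_{j-1})c\quad(j>1),\\
\hat v_j&=-Qv_j+u_j\quad(1\le j\le b).
\end{align*}
A product with $M$ takes $2b$ products with $Q$ and needs no diagonalization.

\begin{lem}\label{lem:char}
The characteristic polynomial of $M$ is
\begin{equation}\label{chi}
\chi(z)=\det(Q+zI)^{2b}\left(z^a-R(z)^b\right).
\end{equation}
If $z$ is an eigenvalue of $M$ and $Q+zI$ is nonsingular, then each corresponding eigenvector satisfies $s_1\ne0$ and $u_1/s_1=-(Q+zI)^{-1}c$.
\end{lem}
\begin{proof}
Let $Q+zI$ be nonsingular. The principal block of $zI-M$ belonging to $u_1,v_1,\dots,u_b,v_b$ is block triangular, with determinant $\det(Q+zI)^{2b}$. Solving the corresponding equations in turn gives
\[
u_j=-s_1R(z)^{j-1}(Q+zI)^{-1}c,\qquad v_j=(Q+zI)^{-1}u_j,\qquad -c^Tv_j=s_1R(z)^j.
\]
Hence the Schur complement of this block maps $(s_1,\dots,s_a)$ to
\[
(zs_1-s_2,\ \dots,\ zs_{a-1}-s_a,\ zs_a-R(z)^bs_1),
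\]
and its determinant is $z^a-R(z)^b$. This proves \eqref{chi}. By the same formulas, a null vector of $zI-M$ with $s_1=0$ is zero.
\end{proof}

\begin{thm}\label{thm:up}
The multiplier $t^*$ is an eigenvalue of $M$, and no eigenvalue has a larger real part. If the local nonglobal minimizer $\xl$ exists, then $\tl$ is the second largest real eigenvalue of $M$, it is simple, and its eigenvector gives $\xl=u_1/s_1$. In this case, exactly $2b-1$ eigenvalues, counted with multiplicity, have real part larger than $\tl$.
\end{thm}
\begin{proof}
We use the inequality $|R(z)|\le R(\re z)$. Let $x^*$ be a global minimizer, so that $c_i=-(\alpha_i+t^*)x_i^*$ and $\alpha_i+t^*\ge0$. If $\re z>t^*$, then $Q+zI$ is nonsingular and
\[
|R(z)|\le R(\re z)\le\|x^*\|^2=(t^*)^q<|z|^q.
\]
Thus $\chi(z)\ne0$. If $t^*>-\alpha_1$, then $h(t^*)=0$. If $t^*=-\alpha_1$, then $R$ has no pole at $t^*$ and $\det(Q+t^*I)=0$. In both cases $\chi(t^*)=0$.

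Now suppose that $\xl$ exists. On the half-plane $\re z>\max\{0,-\alpha_2\}$, with the principal branch of $z^q$, we have
\[
\chi(z)=\prod_{i\ge2}(z+\alpha_i)^{2b}\prod_{\zeta^b=1}\psi_\zeta(z),
\qquad \psi_\zeta(z)=(z+\alpha_1)^2\left(z^q-\zeta R(z)\right).
\]
The first product has no zero there, and each $\psi_\zeta$ is holomorphic. By Lemma \ref{lem:l}, $h(r)<0$ for all $r$ slightly smaller than $\tl$. On the line $\re z=r$,
\[
|R(z)|\le R(r)<r^q\le|z|^q.
\]
The inequality $|R(z)|<|z|^q$ also holds for large $|z|$. By Rouch\'e's theorem, $\psi_\zeta$ has as many zeros in $\re z>r$ as $(z+\alpha_1)^2z^q$, namely two. Letting $r\uparrow\tl$, we see that each $\psi_\zeta$ has exactly two zeros in $\re z\ge\tl$.

A nonreal $z$ with $\re z=\tl$ is not a zero, since $|R(z)|\le\tl^{\,q}<|z|^q$. Neither is $-\alpha_1$, since $\psi_\zeta(-\alpha_1)=-\zeta c_1^2\neq0$. At the other real points, $z^q$ and $R(z)$ are positive, so only $\psi_1$ can vanish. Its two zeros are $\tl$ and $t^*$. Together with Lemma \ref{lem:char}, this proves all the claims.
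\end{proof}

The optimality of the order $N$ rests on a Galois group. For an instance $(\alpha,c)$, let $\chi_s$ be the polynomial \eqref{chi} of the instance $(\alpha,sc)$, where $s$ is an indeterminate. We write $\mathfrak S_N$ and $\mathfrak A_N$ for the symmetric and alternating groups.

\begin{lem}\label{lem:gal}
Every nonempty open subset of $\Theta$ contains an instance for which the Galois group of $\chi_s$ over $\C(s)$ contains $\mathfrak A_N$.
\end{lem}
\begin{proof}
Put $\gamma_i=c_i^2$ and $\varphi(z)=R(z)^b/z^a$. Since $R(0)>0$, the function $\varphi$ has a pole of order $a$ at $0$. Its other poles are the points $-\alpha_i$, each of order $2b$, so its degree is $N$. Its critical points with values outside $\{0,\infty\}$ are zeros of
\[
U(z)=qR(z)-zR'(z)=\sum_{i=1}^n\gamma_i\frac{(q+2)z+q\alpha_i}{(z+\alpha_i)^3}.
\]
For every instance in $\Theta$, the functions $R$ and $U$ have $2n-2$ and $3n-2$ finite zeros, respectively, counted with multiplicity.

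Both $R$ and $U$ are linear in $\gamma$, and in each of them the coefficients of $\gamma_1,\dots,\gamma_n$ have no common finite zero. By Bertini's theorem, a small change of $c$ makes all finite zeros of $R$ and of $U$ simple. Then $R$ and $U$ have no common finite zero, and the zeros $\tau_j$ of $U$ are locally analytic in $(\alpha,\gamma)$. Put $w_j=\varphi(\tau_j)$. From $\varphi'(\tau_j)=0$ we get
\[
\frac{\partial w_j/\partial\alpha_1}{\partial w_j/\partial\gamma_1}=-\frac{2\gamma_1}{\tau_j+\alpha_1}.
\]
So the $w_j$ are pairwise different analytic functions. After another small change of the instance, their values are pairwise different. Fix this instance. Each $w\notin\{0,\infty\}$ now has at least $N-1$ preimages under $\varphi$, and the monodromy around $w_1$ is a transposition.

The monodromy group of $\varphi$ is the Galois group of the equation $\varphi(z)=w$ over $\C(w)$, and it is transitive. Suppose that it is imprimitive. By L\"uroth's theorem, $\varphi=\varphi_1\circ\varphi_2$ for rational functions of degrees $d_1,d_2\ge2$. A critical value of $\varphi_1$ has at most $(d_1-1)d_2\le N-2$ preimages under $\varphi$, so it is $0$ or $\infty$. By the Riemann-Hurwitz formula, $\varphi_1$ is the $d_1$-th power of a M\"obius transformation. Hence $d_1$ divides the order of every zero and pole of $\varphi$. But $\varphi$ has a pole of order $a$ and a zero of order $b$, a contradiction.

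A primitive group that contains a transposition is $\mathfrak S_N$. Finally, the roots of $\chi_s$ are the solutions of $\varphi(z)=s^{-2b}$. As $\C(s)$ is a cyclic extension of $\C(s^{-2b})$, the Galois group over $\C(s)$ is a normal subgroup of $\mathfrak S_N$ with cyclic quotient. It therefore contains $\mathfrak A_N$.
\end{proof}

By Lemma \ref{lem:char}, steps (A) and one step (E$_N$) compute any critical branch. The main theorem of this section is the matching lower bound.

\begin{thm}\label{thm:low}
Let $n\ge2$ and $2/(p-2)=a/b$ in lowest terms. No program made of steps {\rm(A)}, {\rm(L)} and {\rm(E$_d$)} with $d<2bn+a$ computes a critical branch.
\end{thm}
\begin{proof}
Take such a program on $\Omega$ and an instance $(\alpha,c)\in\Omega$ from Lemma \ref{lem:gal}. Restrict the program to the line $(\alpha,sc)$, and let $y_1,\dots,y_m\in\C((s-1))$ be the Taylor series of its results at $s=1$. Put $K_0=\C(s)$ and $K_j=K_{j-1}(y_j)$. These fields are closed under $d/ds$. We show by induction that $G_j=\Gal(\chi_s/K_j)$ contains $\mathfrak A_N$.

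If $y_j$ is transcendental over $K_{j-1}$, then $G_j=G_{j-1}$. Suppose that it is algebraic. We claim that $K_j$ lies in a Galois extension $E$ of $K_{j-1}$ whose group is cyclic or has order at most $(N-1)!$. This is clear for steps (A) and (E$_d$). For a step (L), let $e$ be the degree of $y_j$ over $K_{j-1}$. If $y_j'\in K_{j-1}$, then $ey_j-\operatorname{Trace}(y_j)$ has derivative zero, so $y_j\in K_{j-1}$. If $y_j'/y_j\in K_{j-1}$, then $y_j^e/\operatorname{Norm}(y_j)$ has derivative zero, so $y_j^e\in K_{j-1}$ and $K_j$ is cyclic over $K_{j-1}$. This proves the claim.

The group $\Gal(\chi_s/E)$ is normal in $G_{j-1}$, and the factor group is a quotient of $\Gal(E/K_{j-1})$. Since $G_{j-1}$ is not cyclic and has order at least $N!/2>(N-1)!$, this normal subgroup is nontrivial. As $N\ge5$, it contains $\mathfrak A_N$. Hence so does $G_j$.

Consequently $\chi_s$ is irreducible over $K_m$, and any critical branch $t$ has degree $N$ over $K_m$. In particular $t\notin K_m$. If $g(x)\in K_m$, then \eqref{env} gives $\sum_ic_i^2/(t+\alpha_i)\in K_m$. Then $t$ has degree at most $n<N$, which is again impossible.
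\end{proof}

Large-scale eigensolvers find rightmost eigenvalues, and by Theorem \ref{thm:up} there are $2b-2$ nonreal eigenvalues to the right of $\tl$. A different pencil does not remove them.

\begin{cor}\label{cor:right}
Consider a pencil whose entries are rational functions of $\theta$. Suppose that on a nonempty open set $\Omega\subset\Theta$ it is defined and regular, and has $\tl$ as an eigenvalue. Then, at each instance in $\Omega$, at least $2b-1$ of its eigenvalues, counted with multiplicity, have real part larger than $\tl$. Thus $\tl$ can be the second rightmost eigenvalue of such a pencil if and only if $2/(p-2)$ is an integer.
\end{cor}
\begin{proof}
The polynomial $\chi\in\C[\theta][z]$ is monic. By Gauss's lemma, a proper factorization over $\C(\theta)$ would specialize to one of $\chi_s$, which Lemma \ref{lem:gal} excludes. The determinant of the pencil shares a root with $\chi$ throughout $\Omega$, so it is divisible by $\chi$ over $\C(\theta)$. Since $\chi$ is monic, divisibility persists at each point of $\Omega$. Now apply Theorem \ref{thm:up}.
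\end{proof}

\section{On ($p$-RS) with irrational $p$}\label{sec4}
We show that the multiplier is transcendental over everything a program produces. The only property of the secular equation that we use is its logarithmic derivative, so we work in the following algebraic setting.

Let $\mathcal M$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_{2n}$, and let $C$ be their common kernel. Let $\theta=(\alpha,c)\in\mathcal M^{2n}$ satisfy $\partial_i\theta_l=\delta_{il}$. The coordinates of $\theta$ are then algebraically independent over $C$. Let $q\in C\setminus\mathbb Q$. Let $t\in\mathcal M$ be such that $t$, all $t+\alpha_i$ and $\rho=R(t)$ are nonzero, and
\begin{equation}\label{ode}
\frac{\partial_l\rho}{\rho}=q\,\frac{\partial_lt}{t},\qquad l=1,\dots,2n.
\end{equation}
By a \emph{differential subfield} we mean a field $K$ with $C(\theta)\subset K\subset\mathcal M$ that is closed under all $\partial_l$. A \emph{vector field over $K$} is a $K$-linear combination of the $\partial_l$.

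\begin{lem}\label{lem:base}
The element $t$ is transcendental over $C(\theta)$.
\end{lem}
\begin{proof}
Let $\partial$ be the derivation belonging to $c_1$, and let $B$ be the field generated over $C$ by the other coordinates of $\theta$. If $\partial t=0$, then $\partial\rho=2c_1/(t+\alpha_1)^2\neq0$, contrary to \eqref{ode}. So the $B$-linear operator $(t/\partial t)\,\partial$ is defined. By \eqref{ode}, the monomial $t^i\rho^j$ is an eigenvector with eigenvalue $i+qj$. These eigenvalues are pairwise different, so $t$ and $\rho$ are algebraically independent over $B$. This could not happen if $t$ were algebraic over $B(c_1)$.
\end{proof}

The next lemma carries the main argument. It says that quantities which are constant along a vector field do not help to find $t$. The hypothesis $D\alpha_1=0$ rules out the scaling symmetry of ($p$-RS).

\begin{lem}\label{lem:key}
Let $t$ be transcendental over a differential subfield $K$. Let $D\ne0$ be a vector field over $K$ with $D\alpha_1=0$, and let $Z$ be its kernel in $\mathcal M$. Then $t$ is transcendental over $K(Z)$.
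\end{lem}
\begin{proof}
We regard $K(t)$ as the field of rational functions in $t$. A prime denotes $d/dt$. Let $D_0$ be the derivation of $K(t)$ that agrees with $D$ on $K$ and annihilates $t$; it commutes with $d/dt$. Put
\[
V=Dt,\qquad W=\frac{R'}{R}-\frac qt\ne0.
\]
Equation \eqref{ode} gives
\begin{equation}\label{VW}
\frac{D_0R}{R}+VW=0.
\end{equation}
Thus $V\in K(t)$, and $D$ acts on $K(t)$ as $D_0+V\,d/dt$. Assume that $t$ is algebraic over $K(Z)$. We deduce that $D=0$ in three steps.

\emph{Step 1: there is $\eta\in K(t)\setminus K$ with $D\eta=0$.}
The element $t$ is a root of a nonzero polynomial with coefficients in the $K$-linear span of $Z$. Expanding the coefficients in a basis chosen from $Z$, we get
\[
\sum_jP_j(t)z_j=0,
\]
where the $z_j\in Z$ are linearly independent over $K$ and the $P_j(t)\in K[t]$ are not all zero. By Lemma \ref{lem:const}, the $z_j$ satisfy a nontrivial relation with coefficients in $K(t)\cap Z$. One of these coefficients lies outside $K$, and we call it $\eta$.

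\emph{Step 2: the form $W\,dt$ is a pullback.}
Differentiating \eqref{VW} in $t$ gives $D_0W=-(VW)'$, that is, $DW=-V'W$. In the same way, $D_0\eta+V\eta'=0$ gives $D(\eta')=-V'\eta'$. Therefore
\[
\nu=W/\eta'\quad\text{satisfies}\quad D\nu=0.
\]
Extend $D$ to an algebraic closure $\overline K$ of $K$, and so to $\overline K(t)$. Its kernel $C_1$ in $\overline K$ is algebraically closed. By Lemma \ref{lem:const}, the fields $C_1(\eta,\nu)$ and $\overline K$ are linearly disjoint over $C_1$. Hence $C_1(\eta,\nu)$ is the function field of a curve over $C_1$, and $\overline K(\eta,\nu)$ is the function field of the same curve over $\overline K$. The latter is a subfield of $\overline K(t)$, so the curve has genus zero by L\"uroth's theorem. As $C_1$ is algebraically closed, $C_1(\eta,\nu)=C_1(\xi)$ for some $\xi\in\overline K(t)\setminus\overline K$. We obtain
\begin{equation}\label{pull}
D\xi=0,\qquad W\,dt=\nu\,d\eta=\mu(\xi)\,d\xi\quad\text{with }\mu\in C_1(X).
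\end{equation}

\emph{Step 3: comparison of residues.}
The function $R$ is finite and nonzero at $0$, and it has a double zero at $\infty$. So the residues of $W\,dt$ on the projective line over $\overline K$ are
\[
-q\ \text{ at }0,\qquad q+2\ \text{ at }\infty,\qquad -2\ \text{ at each }-\alpha_i,
\]
and integers at all other points. By \eqref{pull}, the residue at a point $P$ equals the residue of $\mu(X)\,dX$ at $\xi(P)$ times the ramification index of $\xi$ at $P$. This has two consequences.

First, $\xi(0)$, $\xi(\infty)$ and all $\xi(-\alpha_i)$ are poles of $\mu(X)\,dX$. They therefore belong to $C_1\cup\{\infty\}$. Second, the residues at two points of one fiber of $\xi$ are positive rational multiples of each other. Since $q\notin\mathbb Q$, any two of $1$, $q$ and $q+2$ are linearly independent over $\mathbb Q$. Hence $0$ is the only point in its fiber, and so is $\infty$.

Composing $\xi$ with a M\"obius transformation over $C_1$, we may assume that $\xi(0)=0$ and $\xi(\infty)=\infty$. Then $\xi=\beta t^e$ with $0\neq\beta\in\overline K$ and $e\ge1$. The first consequence now reads
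\[
D(\beta\alpha_i^e)=0,\qquad i=1,\dots,n.
\]
From $D\alpha_1=0$ we get $D\beta=0$, and then $D\alpha_i=0$ for all $i$. Next, $D\xi=0$ gives $V=0$. By \eqref{VW},
\[
0=D_0R=\sum_{i=1}^n\frac{2c_i\,Dc_i}{(t+\alpha_i)^2},
\]
so $Dc_i=0$ for all $i$. Thus $D$ annihilates every coordinate of $\theta$, which contradicts $D\ne0$.
\end{proof}

\begin{lem}\label{lem:step}
Let $t$ be transcendental over a differential subfield $K$. Let $k\le2n-2$, let $u_1,\dots,u_k\in K$, and let $y,f_1,\dots,f_k\in\mathcal M$ satisfy $\partial_ly=\sum_if_i\,\partial_lu_i$ for all $l$. Then $K$ and $y$ are contained in a differential subfield over which $t$ is transcendental.
\end{lem}
\begin{proof}
Number the $u_i$ so that the gradients of $u_1,\dots,u_r$ form a basis of the $K$-linear span of all $k$ gradients. Let $\mathcal D$ be the space of vector fields over $K$ that annihilate $u_1,\dots,u_r$, and hence all the $u_i$. Let $Z_0\subset\mathcal M$ be their common kernel. Then $y\in Z_0$. Since $\dim_K\mathcal D=2n-r\ge2$, some nonzero $D\in\mathcal D$ satisfies $D\alpha_1=0$. By Lemma \ref{lem:key}, $t$ is transcendental over $K(Z_0)$.

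It remains to check that $K(Z_0)$ is closed under the $\partial_l$. Choose vector fields $E_1,\dots,E_r$ over $K$ with $E_iu_j=\delta_{ij}$ for $i,j\le r$. For any $D\in\mathcal D$, the commutator $[D,E_i]$ is a vector field over $K$ that annihilates $u_1,\dots,u_r$, so it lies in $\mathcal D$. For $z\in Z_0$ we get $DE_iz=E_iDz+[D,E_i]z=0$. Hence $E_iz\in Z_0$. Finally, $\partial_l-\sum_{i\le r}(\partial_lu_i)E_i$ lies in $\mathcal D$, and so
\[
\partial_lz=\sum_{i\le r}(\partial_lu_i)\,E_iz\in K(Z_0).\qedhere
\]
\end{proof}

These three lemmas give the main theorem of this section.

\begin{thm}\label{thm:irr}
Let $n\ge2$.
\begin{itemize}
\item[\rm(i)] If $p>2$ is irrational, no program made of steps {\rm(A)}, {\rm(L)}, {\rm(E$_d$)} with arbitrary $d$, and {\rm(F$_k$)} with $k\le2n-2$ computes a critical branch.
\item[\rm(ii)] For each $m$, there are only finitely many $p>2$ for which some critical branch is computed by a program of this kind with at most $m$ steps and with all $d\le m$.
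\item[\rm(iii)] For every $p>2$, each critical branch is computed locally by steps {\rm(A)}, {\rm(L)} and one step {\rm(F$_{2n-1}$)}.
\end{itemize}
\end{thm}
\begin{proof}
(i) Suppose that such a program computes $t$. Pass to Taylor series at a point $\theta^0\in\Omega$, and let $\mathcal M$ be the fraction field of $\C[[\theta-\theta^0]]$. Here $C=\C$ and $q\notin\mathbb Q$, and \eqref{ode} follows from $R(t)=t^q$.

We construct increasing differential subfields $K_j$ such that $K_j$ contains the first $j$ results and $t$ is transcendental over $K_j$. By Lemma \ref{lem:base}, we can take $K_0=C(\theta)$. If the $j$-th result $y$ comes from a step (A) or (E$_d$), it is algebraic over $K_{j-1}$. Then $K_j=K_{j-1}(y)$ is a differential subfield with the required properties. For a step (F$_k$), and in particular for a step (L), Lemma \ref{lem:step} provides $K_j$. The last field contains $t$ or $g(x)$, and by \eqref{env} it contains $t$ in both cases. This is a contradiction.

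(ii) Suppose that infinitely many different exponents admit such programs, and regard the steps (L) as steps (F$_1$). There are only finitely many choices for the types of the steps, the earlier results used in each step, and the position and kind of the output. So we may assume that all the programs make the same choices. Form the field of Taylor series for each exponent, and let $\mathcal M$ be a nonprincipal ultraproduct of these fields with their derivations. By {\L}o\'s's theorem, the relations that define the steps hold in $\mathcal M$, with the constants of the program in $C$. So do \eqref{env}, \eqref{ode} and the nonvanishing conditions. The element $q\in C$ differs from every rational number, because the exponents are pairwise different. The argument of (i) now applies in $\mathcal M$ and gives a contradiction.

(iii) For $s>0$, the equation $h(t)=0$ is invariant under $(t,\alpha,c)\mapsto(st,s\alpha,s^{1+q/2}c)$. Since $h'(t)\ne0$, the implicit function theorem gives, near any instance of $\Omega$,
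\[
t=|\alpha_1|\,f\!\left(\frac{\alpha_2}{|\alpha_1|},\dots,\frac{\alpha_n}{|\alpha_1|},
\frac{c_1}{|\alpha_1|^{1+q/2}},\dots,\frac{c_n}{|\alpha_1|^{1+q/2}}\right)
\]
with a smooth function $f$ of $2n-1$ variables.
\end{proof}

\begin{rem}
A simple positive root of a secular equation in dimension at most $n-1$, for (TRS) or for any fixed exponent, is a smooth function of at most $2n-2$ parameters. So for irrational $p$, exact access to all such roots, together with all eigenvalue problems, does not solve ($p$-RS) in dimension $n$.
\end{rem}

\section{Conclusion and discussions}\label{sec5}
The ordering theorem of \cite{WSX} holds for every $p>2$, but its eigenvalue corollary extends to the rational exponents only. For $n\ge2$ and $2/(p-2)=a/b$ in lowest terms, the least order is $2bn+a$. A pencil that is rational in the data can have $\tl$ as its second rightmost eigenvalue only for $p=4,3,8/3,5/2,\dots$. For irrational $p$, any exact formula must involve a nonalgebraic function of at least $2n-1$ variables.

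These lower bounds have three limitations. First, they say nothing about approximation, for which the iterative methods of \cite{GRT10,ZP22} apply to every $p>2$. Second, smoothness in Theorem \ref{thm:irr} cannot be weakened to continuity. By Kolmogorov's theorem \cite{K57}, every continuous function on a cube is built from addition and continuous functions of one variable. Third, for a fixed rational $p$ we have not shown that steps (F$_k$) with small $k$ cannot replace the eigenvalue problem of order $2bn+a$. Theorem \ref{thm:irr}(ii) shows only that the size of such programs must tend to infinity with $a+b$. The full question is of the same kind as the algebraic form of Hilbert's thirteenth problem.

Our proof uses the power function through \eqref{ode}. We expect the obstruction to be present for other radial regularizers too.
\begin{conj}
Let $n\ge2$. Theorem \ref{thm:irr}{\rm(i)} remains true when $t^q$ in the secular equation is replaced by any positive real analytic function of $t$ that is not algebraic.
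\end{conj}

\end{document}
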